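\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}

\title{Two Inner Products Bound the Regret of Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Liang and Recht that bounds the cumulative squared error of minimum-norm interpolation, from above and from below, by the squared norm of the final interpolant. Earlier proofs of the two-sided bound compute the exact effect of adding a data point, by inverting the kernel matrix or by orthogonalizing the features. We show that this computation can be omitted. Expanding the squared norm around the old interpolant gives the upper bound, as is well known. Expanding it around the new interpolant gives the lower bound. The constants are unchanged, and singular kernel matrices need no special treatment. The same argument covers ridge regression, and also maximum-margin classification, where the exact formula behind the earlier proofs is false.
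\end{abstract}

\section{Introduction}

Fitting every label exactly seems a reckless way to predict the next one. Nevertheless, \citet{LR} showed that the minimum-norm interpolating classifier (MNIC) obeys a mistake bound of the same form as the perceptron's. On any data sequence that can be interpolated, its total squared prediction error lies between $r_n^2B_n^2$ and $R_n^2B_n^2$. Here $B_n$ is the norm of the last interpolant, $R_n$ is the length of the longest feature vector, and $r_n$ is the smallest distance from a feature vector to the span of the others.

Their proof rests on an exact formula. Let $e_i$ be the prediction error on the $i$th example, $\Delta_i$ the resulting growth in the squared norm of the interpolant, and $s_i$ the distance from the $i$th feature vector to the span of its predecessors. Then
\begin{equation}\label{eq:exact}
e_i^2=s_i^2\,\Delta_i\,.
\end{equation}
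Nearly all of the effort goes into deriving~\eqref{eq:exact}, after which $s_i$ is discarded in favor of $r_n$ and $R_n$.

We prove the full theorem without this formula and without solving for the update. The difference of two consecutive interpolants vanishes on the old data, so its inner products with the old and the new interpolant can be read off at once. Each inner product yields one side of the theorem in one line. In fact, each line needs only a one-sided estimate of its inner product, which is why the argument reaches problems where~\eqref{eq:exact} fails.

\section{Related Work}

\citet{LR} derive~\eqref{eq:exact} from the formula for a partitioned inverse, and again from an explicit rank-one update, which they connect to the QR decomposition. The formula is also familiar in kernel approximation, where its summed form is Parseval's identity in the Newton basis of \citet{MS}; see \citet[Eq.~(7)]{WSH}. That is the shortest earlier route to the two-sided bound that we know, and we compare with it in Section~\ref{sec:proof}. For ridge regression, \citet{ZK} prove the corresponding identity using Gaussian likelihoods and using prediction with expert advice.

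The upper bound alone has long had a direct proof from Pythagoras' theorem and the Cauchy--Schwarz inequality. \citet{RR} give a recent account, trace the one-step estimate to \citet{GW}, and refer to Liang and Recht for the case of equality. Online bounds of this kind were obtained by \citet{Bernstein} and, for projection algorithms, by \citet{Herbster}. Our proof of the upper bound is this classical one, and we do not claim to shorten it. Our contribution is the matching argument for the lower bound, which removes~\eqref{eq:exact} from the proof of the theorem altogether.

That argument tracks the weight that the interpolant gives to its newest point. This idea comes from leave-one-out analysis, where the weight is related to the error by the formula of \citet{Rippa} for interpolation and by the span bounds of \citet{VC} for support vector machines. Closest in spirit is \citet[Section~4]{RR}, who compare two maximum-margin solutions in both directions using weak duality. They use the comparison to bound losses from above, whereas we use the reverse direction to bound them from below.

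\section{A Two-Sided Regret Bound for MNIC}\label{sec:main}

Let $\cH$ be a real reproducing kernel Hilbert space and let $(x_1,y_1),\dots,(x_n,y_n)$ be data with real labels. Write $\phi_j\in\cH$ for the feature vector of $x_j$, so that $f(x_j)=\ip{f}{\phi_j}$. Our only assumption is that some member of $\cH$ fits all $n$ labels. For $0\le i\le n$, let $f_i$ be the solution of
\begin{equation}\label{eq:mnic}
\begin{array}{ll}
\text{minimize} & \|f\|\\
\text{subject to} & f(x_j)=y_j,\quad j=1,\dots,i\,.
\end{array}
\end{equation}
The feasible set is nonempty, closed and affine, so $f_i$ exists and is unique. In particular $f_0=0$. Put
\[
R_n=\max_{i\le n}\|\phi_i\|\,,\qquad
r_n=\min_{i\le n}\,\dist\big(\phi_i,\ \spn\{\phi_j: j\le n,\ j\ne i\}\big)\,.
\]
The $i$th update is $d_i=f_i-f_{i-1}$. Its value at the new point is the prediction error,
\[
e_i:=y_i-f_{i-1}(x_i)=\ip{d_i}{\phi_i}\,.
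\]
The following lemma contains everything else we need to know about it.

\begin{lemma}\label{lem:pair}
For each $1\le i\le n$ there is a real number $a_i$ such that
\[
\ip{d_i}{f_{i-1}}=0\,,\qquad \ip{d_i}{f_i}=a_ie_i\,,\qquad \|d_i\|\ge r_n|a_i|\,.
\]
\end{lemma}

The number $a_i$ is a coefficient of $\phi_i$ in $f_i$, and the short verification opens the next section. First we deduce the main theorem, which is Theorem~3.2 in the arXiv version of~\cite{LR}.

\begin{theorem}[Liang and Recht]\label{thm:main}
The interpolants satisfy
\begin{equation}\label{eq:regret}
r_n^2\,\|f_n\|^2\ \le\ \sum_{i=1}^n\big(y_i-f_{i-1}(x_i)\big)^2\ \le\ R_n^2\,\|f_n\|^2\,.
\end{equation}
If the labels are $\pm1$, then at most $R_n^2\|f_n\|^2$ indices $i$ have $y_if_{i-1}(x_i)\le0$.
\end{theorem}

\begin{proof}
Expand $\Delta_i=\|f_i\|^2-\|f_{i-1}\|^2$ first around $f_{i-1}$ and then around $f_i$. By Lemma~\ref{lem:pair},
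\begin{align}
R_n^2\Delta_i&=R_n^2\big(2\ip{d_i}{f_{i-1}}+\|d_i\|^2\big)=R_n^2\|d_i\|^2\ \ge\ e_i^2\,,\label{eq:old}\\
r_n^2\Delta_i&=r_n^2\big(2\ip{d_i}{f_i}-\|d_i\|^2\big)\le 2r_n^2a_ie_i-r_n^4a_i^2\ \le\ e_i^2\,.\label{eq:new}
\end{align}
The last step of~\eqref{eq:old} is Cauchy--Schwarz, and the last step of~\eqref{eq:new} is $(e_i-r_n^2a_i)^2\ge0$. Since $\sum_i\Delta_i=\|f_n\|^2$, summing gives~\eqref{eq:regret}. With labels $\pm1$, every index with $y_if_{i-1}(x_i)\le0$ has $e_i^2\ge1$.
\end{proof}

The generalization bounds of \citet[Theorem~3.3]{LR} follow by the usual online-to-batch conversion. We include the deduction, which is essentially theirs, for completeness.

\begin{corollary}
Let $(x,y),(x_1,y_1),(x_2,y_2),\dots$ be i.i.d.\ with labels $\pm1$, and suppose that the interpolants exist almost surely. Set
\[
p_i=\Pr[yf_i(x)\le0]\,,\qquad L_i=\E\big[(y-f_i(x))^2\big]\,,\qquad M_n=\E\big[R_n^2\|f_n\|^2\big]\,.
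\]
\begin{enumerate}
\item We have $\min_{1\le i\le n}p_i\le M_n/n$.
\item If $(p_i)_{i\ge1}$ or $(L_i)_{i\ge1}$ is non-increasing, then $p_n\le M_n/n$.
\item The average $\widetilde f_n=\frac1n\sum_{i=1}^nf_i$ satisfies $\Pr[y\widetilde f_n(x)\le0]\le M_{n+1}/(n+1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Independence gives $\E[e_i^2]=L_{i-1}$, so $L_0+\dots+L_{n-1}\le M_n$. Moreover $p_i\le L_i$ for all $i$, and $p_n\le1=L_0$. Hence $p_1+\dots+p_n\le M_n$, which proves the first claim. Either hypothesis of the second claim gives $p_n\le L_i$ for all $0\le i<n$, and we sum over $i$. Finally, $\widetilde f_n$ has the same sign as $\frac1{n+1}\sum_{i=0}^nf_i$. By convexity, the expected squared error of this function is at most $(L_0+\dots+L_n)/(n+1)\le M_{n+1}/(n+1)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:pair} and Comparison with Earlier Arguments}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
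Let $V_i=\spn\{\phi_1,\dots,\phi_i\}$, with $V_0=\{0\}$. We have $f_i\in V_i$, since otherwise projecting onto $V_i$ would shorten $f_i$ without changing its values at $x_1,\dots,x_i$. (This is the representer theorem.) So $f_i=a_i\phi_i+v$ for some $a_i\in\R$, where $v$ and $f_{i-1}$ both lie in $V_{i-1}$. The update $d_i$ vanishes at $x_1,\dots,x_{i-1}$, so it is orthogonal to $v$ and to $f_{i-1}$, and both inner products follow. Lastly, $d_i\in a_i\phi_i+V_{i-1}$ gives $\|d_i\|\ge|a_i|\dist(\phi_i,V_{i-1})\ge r_n|a_i|$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Nothing below is needed for it.

\paragraph{What has been removed.}
Like ours, the earlier proofs begin with $f_i\in V_i$ and end with a sum over $i$. In between, each establishes~\eqref{eq:exact} and then applies $r_n\le s_i\le R_n$.
\begin{itemize}
\item The algebraic proof of~\cite{LR} writes norms and predictions in terms of inverse kernel matrices, identifies $s_i^2$ as a Schur complement, and applies the block inversion and Woodbury formulas.
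\item The geometric proof of~\cite{LR} shows that $f_{i-1}$ is the projection of $f_i$ onto $V_{i-1}$. It forms the component $u_i$ of $\phi_i$ orthogonal to $V_{i-1}$, shows that $d_i$ is a multiple of $u_i$, solves for the multiple, and takes norms.
\item The Newton basis proof shows that the nonzero $u_i$ form an orthogonal basis of $V_n$ with $\|u_i\|=s_i$, and that every $f_i$ is a projection of $f_n$. It deduces $e_i=\ip{f_n}{u_i}$, normalizes, and applies Parseval's identity.
\end{itemize}
All three divide by $s_i$, so indices with $s_i=0$ need a separate, if easy, treatment. The present proof constructs no inverse, no orthogonalized feature and no basis, and it never determines the direction of $d_i$ or the value of $a_i$. It contains no division and no case distinction. When $a_i$ is not unique, any choice works. The earlier proofs were already short, so the saving is a modest number of lines, but those lines were their main step.

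\paragraph{Recovering the exact formula.}
A reader who wants~\eqref{eq:exact} can obtain it from the same two lines. Recall that $s_i=\dist(\phi_i,V_{i-1})$. The proof of the lemma shows $\|d_i\|\ge s_i|a_i|$, so~\eqref{eq:new} holds with $s_i$ in place of $r_n$. For every $w\in V_{i-1}$ we have $e_i=\ip{d_i}{\phi_i-w}$, so~\eqref{eq:old} holds with $\|\phi_i-w\|$ in place of $R_n$. Taking the infimum over $w$ gives $s_i^2\Delta_i\le e_i^2\le s_i^2\Delta_i$.

\section{Generalization to Ridge Regression and Maximum Margin}

\paragraph{Ridge regression.}
For $\lambda>0$, let $f_{i,\lambda}$ minimize $\sum_{j\le i}(y_j-f(x_j))^2+\lambda\|f\|^2$. The labels may now be arbitrary. Our proof applies to any vectors in any real Hilbert space, so we may use the standard device of giving each example a coordinate of its own (see \citet{FS}). Let $b_1,\dots,b_n$ be the standard basis of $\R^n$ and put $\psi_j=(\phi_j,\sqrt\lambda\,b_j)\in\cH\oplus\R^n$.

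A pair $(f,\xi)$ fits the first $i$ labels exactly when $\xi_j=(y_j-f(x_j))/\sqrt\lambda$ for $j\le i$. The shortest such pair therefore has $f=f_{i,\lambda}$ and $\xi_j=0$ for $j>i$, and it predicts $f_{i,\lambda}(x_{i+1})$ at $\psi_{i+1}$. The Gram matrix of the $\psi_j$ is $K+\lambda I$, where $K$ is that of the $\phi_j$. Writing $y$ for the label vector, the last interpolant is $\sum_jc_j\psi_j$ with $(K+\lambda I)c=y$, and its squared norm is $B_{n,\lambda}^2=y^\top(K+\lambda I)^{-1}y$. Theorem~\ref{thm:main} now reads
\[
r_{n,\lambda}^2\,B_{n,\lambda}^2\ \le\ \sum_{i=1}^n\big(y_i-f_{i-1,\lambda}(x_i)\big)^2\ \le\ (R_n^2+\lambda)\,B_{n,\lambda}^2\,,
\]
where $r_{n,\lambda}$ is the analog of $r_n$ for the $\psi_j$ and satisfies $r_{n,\lambda}^2\ge r_n^2+\lambda$.

\paragraph{Maximum margin.}
Now take labels $\pm1$, and let $g_i$ minimize $\|g\|$ subject to $y_jg(x_j)\ge1$ for $j\le i$. Assume that this problem is feasible for $i=n$. The role of $e_i$ is played by the hinge loss $h_i=\max\{0,\,1-y_ig_{i-1}(x_i)\}$.

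The analog of~\eqref{eq:exact} is false here. Take $\phi_1=(2,1)$ and $\phi_2=(1,0)$ in $\R^2$, both labeled $+1$. Then $g_1=(2/5,1/5)$ and $g_2=(1,0)$, so $h_2^2=9/25$, whereas $s_2^2(\|g_2\|^2-\|g_1\|^2)=4/25$. Both sides of the theorem survive nonetheless. The upper bound below is known; see \citet[Section~4]{RR}.

\begin{proposition}
The maximum-margin classifiers satisfy
\[
r_n^2\|g_n\|^2\le\sum_{i=1}^nh_i^2\le R_n^2\|g_n\|^2\,.
\]
\end{proposition}

\begin{proof}
As before $g_i\in V_i$, so $g_i$ solves a finite-dimensional quadratic program with affine constraints. The Karush--Kuhn--Tucker conditions for this program state that $g_i=\sum_{j\le i}\alpha_jy_j\phi_j$, where $\alpha_j\ge0$ and $y_jg_i(x_j)=1$ whenever $\alpha_j>0$. Let $\beta_j$ be the corresponding multipliers for $g_{i-1}$, and put $d=g_i-g_{i-1}$. Both classifiers satisfy the first $i-1$ constraints, so
\[
\ip{d}{g_{i-1}}=\sum_{j<i}\beta_j\big(y_jg_i(x_j)-1\big)\ge0\,,\qquad
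\ip{d}{g_i}=\sum_{j\le i}\alpha_j\big(1-y_jg_{i-1}(x_j)\big)\le\alpha_ih_i\,.
\]
Also $\|d\|\ge r_n\alpha_i$ because $d\in\alpha_iy_i\phi_i+V_{i-1}$, and $|\ip{d}{\phi_i}|\ge h_i$ because $y_ig_i(x_i)\ge1$. With $\Delta=\|g_i\|^2-\|g_{i-1}\|^2$, the expansions in~\eqref{eq:old} and~\eqref{eq:new} become
\[
R_n^2\Delta\ge R_n^2\|d\|^2\ge h_i^2\,,\qquad r_n^2\Delta\le2r_n^2\alpha_ih_i-r_n^4\alpha_i^2\le h_i^2\,.
\]
Summing over $i$ finishes the proof.
\end{proof}

\section{Conclusions and Future Work}

The two halves of the Liang--Recht bound come from expanding one square at the two ends of an update. Neither needs a closed form for the interpolant, and so a single argument handles interpolation, ridge regression and maximum-margin classification.

The lower bound remains the more fragile half, since $r_n$ vanishes as soon as the feature vectors are linearly dependent. For interpolation,~\eqref{eq:exact} says precisely what should replace it at each step. It would be interesting to find an equally convenient replacement for maximum-margin classifiers, perhaps one that uses the signs of the multipliers in the manner of the span bounds of~\cite{VC}.

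{\small
\begin{thebibliography}{11}

\bibitem[Bernstein(1992)]{Bernstein}
E.~J. Bernstein.
Absolute error bounds for learning linear functions online.
In \emph{Workshop on Computational Learning Theory}, 1992.

\bibitem[Freund and Schapire(1999)]{FS}
Y.~Freund and R.~E. Schapire.
Large margin classification using the perceptron algorithm.
\emph{Machine Learning}, 37, 1999.

\bibitem[Golomb and Weinberger(1959)]{GW}
M.~Golomb and H.~F. Weinberger.
Optimal approximation and error bounds.
In \emph{On Numerical Approximation}. University of Wisconsin Press, 1959.

\bibitem[Herbster(2001)]{Herbster}
M.~Herbster.
Learning additive models online with fast evaluating kernels.
In \emph{Conference on Computational Learning Theory}, 2001.

\bibitem[Liang and Recht(2023)]{LR}
T.~Liang and B.~Recht.
Interpolating classifiers make few mistakes.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2101.11815.

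\bibitem[M\"uller and Schaback(2009)]{MS}
S.~M\"uller and R.~Schaback.
A Newton basis for kernel spaces.
\emph{Journal of Approximation Theory}, 161, 2009.

\bibitem[Raginsky and Recht(2026)]{RR}
M.~Raginsky and B.~Recht.
Separating geometry from probability in the analysis of generalization.
arXiv:2604.19560, 2026.

\bibitem[Rippa(1999)]{Rippa}
S.~Rippa.
An algorithm for selecting a good value for the parameter $c$ in radial basis function interpolation.
\emph{Advances in Computational Mathematics}, 11, 1999.

\bibitem[Vapnik and Chapelle(2000)]{VC}
V.~Vapnik and O.~Chapelle.
Bounds on error expectation for support vector machines.
\emph{Neural Computation}, 12, 2000.

\bibitem[Wenzel et~al.(2021)]{WSH}
T.~Wenzel, G.~Santin, and B.~Haasdonk.
Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy.
arXiv:2105.07411, 2021.

\bibitem[Zhdanov and Kalnishkan(2013)]{ZK}
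F.~Zhdanov and Y.~Kalnishkan.
An identity for kernel ridge regression.
\emph{Theoretical Computer Science}, 473, 2013. arXiv:1112.1390.

\end{thebibliography}
}

\end{document}
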